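# Nearly Matching Bounds on the Number of Straight Steps for $P_*(\kappa)$-Weighted Linear Complementarity Problems with Arbitrary Positive Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known iteration bounds for following the central path of a $P_*(\kappa)$-weighted linear complementarity problem deteriorate polynomially with the smallest weight or initial product. We determine how much of this dependence the path itself forces, for every positive vector $w^0$ of initial products and every positive target $w\ne w^0$. Let $\omega_1\le\dots\le\omega_n$ be the components of $\max\{w^0,w\}$, and let $\omega_{n+1}=\infty$. The worst-case number of straight steps needed to follow the central path within a factor of two is

$$\min_{0\le k\le n}\ 2^k\max\left\{1,\ \frac{\sqrt{1+4\kappa}\,\|\sqrt{w^0}-\sqrt w\|}{\sqrt{\omega_{k+1}}}\right\},$$

up to factors polylogarithmic in $n$, $1+\kappa$ and the ratio of the extreme weights. The lower bound holds for every feasible polygonal path whose products stay below $2\max\{w^0,w\}$. For such paths and monotone problems, the formula is correct up to a constant when the $\omega_i$ take boundedly many values. Under an additive bound on the products, we find the number of steps exactly, provided logarithmically many weights are fixed and sufficiently small. Our upper bounds concern the existence of short paths, not the iterations of a Newton method.

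**Keywords.** Interior-point algorithm; Weighted linear complementarity problem; Central path; Lower bound.

**2020 Mathematics Subject Classification.** 90C33, 90C51.

## 1. Introduction

Given $M\in\mathbb R^{n\times n}$, $q\in\mathbb R^n$ and a weight vector $w$, the *Weighted Linear Complementarity Problem (WLCP)* asks for a pair $(x,s)$ such that

$$-Mx+s=q,\qquad xs=w,\qquad (x,s)\ge0. \tag{1.1}$$

Potra introduced this problem and its central path in [14], and treated sufficient matrices in [15]. His interior-point methods (IPMs) start from a strictly feasible point $(x^0,s^0)$, and their iteration bounds are inversely proportional to $\min x^0s^0$. Chi, Lesaja and Wang [3] recently proposed a corrector-predictor IPM for $P_*(\kappa)$-matrices. For $x^0s^0\ge w$, they state a bound of order $\sqrt n\,(1+4\kappa')$ times a logarithm, where

$$1+4\kappa'=(1+4\kappa)\,\frac{\max x^0s^0}{\min w}. \tag{1.2}$$

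A single small weight makes $\kappa'$ arbitrarily large. This paper asks what should take the place of (1.2).

Several partial answers are known. In linear optimization, Jansen et al. [9] follow a weighted path at a cost proportional to the square root of the ratio of the extreme weights. The redundant Klee–Minty cubes of Deza, Nematollahi and Terlaky [5, 13] show that this square root is nearly attained for specially designed weights, since repeating a constraint amounts to weighting it. Polynomial dependence on the ratio can be avoided by leaving the path and raising the small products, as in the centering procedures of [9] and the parabolic target-space method of E.-Nagy et al. [6]. For unweighted problems, Ma, Végh and Vladu [11] reduced the dependence on the handicap to $\sqrt{1+\kappa}$, at the price of a larger power of $n$.

These results do not tell us which weights are difficult. We answer that question for every pair of distinct positive vectors $w^0=x^0s^0$ and $w$. Let $\Phi$ be the quantity displayed in the abstract. We prove two statements, both up to polylogarithmic factors (Theorem 6.1):

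- Some $P_*(\kappa)$-WLCP with these weights requires $\Phi$ straight feasible steps, unless a product $x_is_i$ exceeds twice the larger of its initial and target values.
- For every $P_*(\kappa)$-WLCP with these weights, $\Phi$ straight steps suffice to follow the central path within a factor of two.

Thus $k$ exceptionally small weights cost only a factor $2^k$ and some logarithms, and for $k\le n/2$ this cost can occur. The result can be exponentially smaller than any bound that is polynomial in the ratio of the extreme weights. It also yields a necessary and sufficient condition for polynomially many steps (Corollary 6.1). Theorems 6.2 and 6.3 give the sharper results described in the abstract.

The proofs use three earlier ideas.

1. We measure a method by the number of segments in its trajectory, following [5] and Allamigeon et al. [1, 2]. For linear optimization, [2] also proves an upper bound of $2^n$ times a polynomial. Segment counts of order $1/\sqrt{\text{tolerance}}$ are known for regularization paths [8].
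2. Our instances contain Murty's triangular matrix [12]. We view it as a sequence of folds and count oscillations, as is done for neural networks in [16].
3. We bound the variation of a curve by Bézout's theorem, in the spirit of Dedieu, Malajovich and Shub [4]. Applied directly, this gives $2^n$. The main step of our upper bound replaces the equations with large weights by linear ones without any loss in $\kappa$, so that only the $k$ small weights contribute to the degree.

Section 2 defines the quantities to be estimated. Sections 3 and 4 construct and analyze the difficult instances, and Section 5 constructs short paths. The theorems are in Section 6, followed by examples in Section 7 and conclusions in Section 8.

**Conventions.** Products, square roots, inequalities and the maximum of two vectors are taken componentwise. The all-ones vector is $e$, the norm is Euclidean, and $\min u$ is the smallest component of $u$. We write $z=(x,s)$, and $\log$ is the natural logarithm.

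## 2. The Problem

**2.1. $P_*(\kappa)$-WLCP.** Let $\kappa\ge0$. A matrix $M$ is a $P_*(\kappa)$-matrix if

$$y^TMy+4\kappa\sum_{i=1}^n\max\{0,\,y_i(My)_i\}\ge0\qquad\text{for all }y\in\mathbb R^n. \tag{2.1}$$

The case $\kappa=0$ is called monotone. We put

$$\mathscr F=\{z\ge0: s=Mx+q\},\qquad \mathscr F^0=\{z\in\mathscr F:z>0\}.$$

We use two facts from [10, Chapter 4], valid when $M$ is a $P_*(\kappa)$-matrix and $\mathscr F^0\neq\emptyset$. The map $z\mapsto xs$ is a homeomorphism from $\mathscr F^0$ onto $\mathbb R^n_{++}$, and the sets $\{z\in\mathscr F:x^Ts\le C\}$ are bounded.

**Assumption.** The *data* $(\kappa,w^0,w)$ satisfy $w^0,w\in\mathbb R^n_{++}$ and $w^0\ne w$. We do not require $w^0\ge w$.

An *instance* with these data consists of a $P_*(\kappa)$-matrix $M$ and a vector $q$ with $\mathscr F^0\ne\emptyset$. Its starting point $z^0$ and its solution $z^*$ are the points of $\mathscr F^0$ with products $w^0$ and $w$. We set

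$$g=\sqrt{1+4\kappa},\qquad h=\sqrt{w^0}-\sqrt w,\qquad H=\|h\|,\qquad L=gH,\qquad \bar w=\max\{w^0,w\}.$$

Let $\omega_1\le\dots\le\omega_n$ be the components of $\bar w$, let $\omega_{n+1}=\infty$, and define

$$\Phi=\min_{0\le k\le n}2^kQ_k,\qquad Q_k=\max\left\{1,\frac{L}{\sqrt{\omega_{k+1}}}\right\}. \tag{2.2}$$

Let $\rho$ be the ratio of the largest to the smallest of the $2n$ components of $w^0$ and $w$. Our logarithmic factors are

$$\ell=\log_2(2\Phi),\qquad \Lambda=\log_2\big(2n(1+4\kappa)\rho\big).$$

Since $h_i^2\le\bar w_i$, we have

$$L/\sqrt{\omega_1}\le g\sqrt{n\rho},\qquad 1\le\Phi\le\min\{2^n,\ g\sqrt{n\rho}\},\qquad \ell\le\Lambda. \tag{2.3}$$

If $w^0\ge w$, then $g^2\rho=1+4\kappa'$.

**2.2. The central path.** The central path of [14, 15] consists of the points $z(t)\in\mathscr F^0$ whose products are

$$w(t)=(1-t)w+tw^0,\qquad t\in[0,1]. \tag{2.4}$$

We consider its wide neighborhood

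$$\mathcal N=\{z\in\mathscr F^0:\ \tfrac12w(t)\le xs\le2w(t)\text{ for some }t\in[0,1]\}.$$

We also consider two regions that impose no centrality. For $\gamma\ge1$ and $b>0$, let

$$\mathcal B_\gamma=\{z\in\mathscr F:xs\le\gamma\bar w\},\qquad \mathcal A_b=\{z\in\mathscr F:xs\le\bar w+be\}.$$

Clearly $\mathcal N\subset\mathcal B_2$.

**2.3. The number of steps.** A *step* is one segment of a polygonal path. Let $\mathcal R$ be one of the regions above. For each instance, take the least number of steps of a polygonal path in $\mathcal R$ from $z^0$ to $z^*$. We denote by $S(\mathcal R)$ the supremum of this number over all instances with the given data.

**Remark 2.1.** The steps used in [3] stay in $\mathcal B_3$. With $y=\sqrt{xs/w(t)}$, the neighborhood of that paper requires

$$y>\frac e{\sqrt2},\qquad \frac12\left\|\frac{y-y^3}{2y^2-e}\right\|\le\tau t,\qquad\text{where }\tau\le\frac1{4\sqrt2}.$$

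This forces $y<\sqrt2\,e$. By the arithmetic-geometric mean inequality, the products along a corrector step from such a point are at most $(\sqrt2+\tau)^2w(t)<3\bar w$, and the predictor step does not increase them.

In Algorithm 1 of [3] as printed, the target is only multiplied by scalars, so it remains on the ray through $w^0$. We read the bound of [3] as referring to the path (2.4), which that paper defines. None of its lemmas is used here.

## 3. The Difficult Instances

**3.1. The matrix.** Choose $m$ indices, where $1\le m<n$, and renumber them $1,\dots,m$. A hat denotes the last $n-m$ components of a vector. Suppose that $\hat H:=\|\hat h\|>0$, and put $f=\hat h/\hat H$. For constants $c_0,\dots,c_m$, to be chosen later, let

$$M=\begin{bmatrix}T&2g\,ef^T\\0&I\end{bmatrix},\qquad q_j=c_0-\sum_{l=1}^jc_l\quad(j\le m),\qquad \hat q=0. \tag{3.1}$$

Here $T$ is Murty's $m\times m$ matrix, with entries $1$ on the diagonal, $2$ below it and $0$ above it.

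**3.2. The folding relations.** Define the affine functions

$$a_0=2g\,f^T\hat x+c_0,\qquad a_j=s_j+x_j,\qquad u_j=s_j-x_j\qquad(1\le j\le m).$$

The system $s=Mx+q$ is equivalent to

$$\hat s=\hat x,\qquad u_j=a_{j-1}-c_j\quad(1\le j\le m). \tag{3.2}$$

On $\mathscr F$ we have $a_j=\sqrt{u_j^2+4x_js_j}$. Consequently, wherever $x_js_j\le\beta_j$,

$$a_j\ge|u_j|,\qquad\text{and}\qquad u_j=0\ \Longrightarrow\ a_j\le2\sqrt{\beta_j}. \tag{3.3}$$

**Lemma 3.1.** *For all constants $c_0,\dots,c_m$, (3.1) is an instance with data $(\kappa,w^0,w)$, and $a_0(z^0)-a_0(z^*)=2g\hat H$.*

*Proof.* Let $y\in\mathbb R^n$ and $Y=y_1+\dots+y_m$. We have $T+T^T=2ee^T$, and $y_i(My)_i=y_i^2$ for $i>m$. Hence the left side of (2.1) is at least

$$Y^2+2gYf^T\hat y+g^2\|\hat y\|^2\ge(Y+gf^T\hat y)^2\ge0.$$

Given $p>0$, set $\hat x=\hat s=\sqrt{\hat p}$. Then compute successively $u_j$ from (3.2) and $a_j=\sqrt{u_j^2+4p_j}$. This gives a point of $\mathscr F^0$ with products $p$. In particular, $a_0(z^0)-a_0(z^*)=2gf^T\hat h=2g\hat H$. $\square$

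## 4. Analysis of the Instances

We count steps by the following observation. Suppose that an affine function has net changes of alternating sign on consecutive parameter intervals of a polygonal path. Call a step *useful* for one of these intervals if it overlaps the interval in more than a point and moves the function strictly in the direction of the net change. Every interval has a useful step. No step is useful for two intervals, because it would then contain an interval of the opposite direction.

Put

$$\varepsilon_0=\frac H2\sqrt{\frac{\min w}{n}}.$$

We call a polygonal path in $\mathscr F$ *successful* if it starts at $z^0$ and ends at a point with $\|xs-w\|\le\varepsilon_0$. Such a path has at least one step, since $\|w^0-w\|\ge H\sqrt{\min w}$.

The first lemma shows that each fold doubles the number of steps.

**Lemma 4.1.** *Let $\hat H\ge H/\sqrt n$, and let $\beta_1,\dots,\beta_m>0$ satisfy*

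$$\sum_{j=1}^m2^j\sqrt{\beta_j}<\frac{g\hat H}2. \tag{4.1}$$

*The constants in (3.1) can be chosen so that every successful path on which $x_js_j\le\beta_j$ for all $j\le m$ has at least $2^m$ steps.*

*Proof.* Let $\alpha_1=g\hat H/2$, $c_0=0$ and $c_1=a_0(z^0)-\alpha_1$. For $1\le j\le m$, define

$$\alpha_{j+1}=\frac{\alpha_j}2-\sqrt{\beta_j},\qquad c_{j+1}=\frac{\alpha_j}2+\sqrt{\beta_j}.$$

Also put $u_{m+1}=a_m-c_{m+1}$. By (4.1),

$$2^m\alpha_{m+1}=\alpha_1-\sum_{j=1}^m2^j\sqrt{\beta_j}>0,$$

so all the $\alpha_j$ are positive.

We claim that, for each $j\le m+1$, the path contains $2^{j-1}+1$ successive points at which alternately $u_j\ge\alpha_j$ and $u_j\le-\alpha_j$.

At the start, $u_1=\alpha_1$. At the end,

$$\|\hat x-\sqrt{\hat w}\|\le\frac{\|xs-w\|}{\sqrt{\min w}}\le\frac{\hat H}2.$$

Thus $a_0$ has decreased by at least $g\hat H=2\alpha_1$, and $u_1\le-\alpha_1$. This proves the claim for $j=1$.

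Suppose that it holds for some $j\le m$. At the given points $a_j\ge\alpha_j$, and hence $u_{j+1}\ge\alpha_{j+1}$. Between any two consecutive ones, $u_j$ vanishes somewhere. There (3.3) gives

$$u_{j+1}\le2\sqrt{\beta_j}-c_{j+1}=-\alpha_{j+1}.$$

This proves the claim for $j+1$. The affine function $u_{m+1}$ therefore has $2^m$ alternating net changes. $\square$

Next, we choose the folds for arbitrary data. Let $\nu$ be the smaller of $\ell$ and the number of distinct components of $\bar w$.

**Lemma 4.2.** *Let $\gamma\ge1$.*

*(i) There is an instance in which every successful path in $\mathcal B_\gamma$ has at least $\Phi/(8\sqrt\gamma\,\ell^{3/2})$ steps.*

*(ii) If $\kappa=0$, the same holds with the bound $\Phi/(10\sqrt\gamma\,\nu)$.*

*Proof.* Let $X$ be twice the asserted bound. If $X<2$, any instance will do, for example $M=I$, $q=0$. Otherwise, let $m=\lfloor\log_2X\rfloor\ge1$. It suffices to force $2^m$ steps.

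We have $2^m<\Phi\le2^n$, so $m<n$ and $m+1\le\ell$. For $0\le k\le m$, the inequality $2^kQ_k\ge\Phi>2^k$ gives

$$\sqrt{\omega_{k+1}}\le\frac{2^kL}{\Phi}. \tag{4.2}$$

(i) Take the $m+1$ indices with the smallest $\bar w_i$, and remove one with the largest $|h_i|$. Use the remaining $m$ indices as folds, numbered by decreasing $\bar w_i$, and put $\beta_j=\gamma\bar w_j$. Each fold has $h_j^2\le\hat H^2$, so $\hat H\ge H/\sqrt{m+1}\ge H/\sqrt n$. Moreover, $\bar w_j\le\omega_{m+2-j}$. By (4.2),

$$\sum_{j=1}^m2^j\sqrt{\beta_j}\le\frac{2m\,2^m\sqrt\gamma\,L}{\Phi}\le\frac{mL}{2\ell^{3/2}}<\frac{L}{2\sqrt{m+1}}\le\frac{g\hat H}2.$$

Hence Lemma 4.1 applies.

(ii) Now $L=H$. Use the $m$ indices with the smallest $\bar w_i$ as folds, with $\bar w_j=\omega_{m+1-j}$ and $\beta_j=\gamma\bar w_j$. From (4.2) and $2^m\le\Phi/5$, we obtain

$$\sum_{j=1}^mh_j^2\le\sum_{k=1}^m\omega_k\le\frac{4^mH^2}{3\Phi^2}\le\frac{H^2}{75}.$$

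Thus $\hat H\ge0.99H\ge H/\sqrt n$.

By (4.2), each term $2^j\sqrt{\beta_j}$ is at most $2^m\sqrt\gamma H/\Phi$. There are at most $\ell$ terms, and the terms with a common value of $\beta_j$ add up to at most twice the largest of them. Therefore

$$\sum_{j=1}^m2^j\sqrt{\beta_j}\le\frac{2\nu\,2^m\sqrt\gamma\,H}{\Phi}\le\frac{2H}5<\frac{\hat H}2,$$

and Lemma 4.1 applies again. $\square$

When the folds have a common bound and unchanged weights, a more careful choice of the constants avoids rounding to a power of two.

**Lemma 4.3.** *Let $K\ge2$ be an integer, let $\beta>0$, and suppose that $L>2(K-1)\sqrt\beta$. Assume that $w_j^0=w_j$ for $j\le m:=\lceil\log_2K\rceil$. There is an instance in which every polygonal path in $\mathscr F$ from $z^0$ to $z^*$, with $x_js_j\le\beta$ for all $j\le m$, has at least $K$ steps.*

*Proof.* Use (3.1), where now $\hat H=H$. Put $r=2\sqrt\beta$ and $d=(L+r)/K$, so that $d>r$. A *run of $a_j$ of size $p$* is a parameter interval with $a_j\le r$ at one end and $a_j\ge2pd-r$ at the other. Choose $c_0$ so that $a_0(z^*)=r$. By Lemma 3.1, the whole path is a run of $a_0$ of size $K$.

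Let $p_j=\lfloor K/2^j\rfloor$ and $j_*=\lfloor\log_2K\rfloor$. We claim that, for $j\le j_*$, the path splits into $2^j$ runs of $a_j$ with alternating directions, whose sizes lie in $\{p_j,p_j+1\}$ and add up to $K$.

Suppose that this holds for some $j<j_*$, so that $p_j\ge2$. Put $p'=\lceil p_j/2\rceil$ and $c_{j+1}=2p'd$. At the two ends of a run of size $p$, we have

$$u_{j+1}\le-(2p'd-r)<0\qquad\text{and}\qquad u_{j+1}\ge2(p-p')d-r>0.$$

By (3.3), a zero of $u_{j+1}$ splits this run into a descending run of $a_{j+1}$ followed by an ascending one. Their sizes are $p'$ and $p-p'$ in some order, and both lie in $\{p_{j+1},p_{j+1}+1\}$. The claim follows.

At level $j_*$, all sizes are $1$ or $2$. It remains to show that a run of size $2$ has two useful steps for $a_{j_*}$. Such a run occurs only if $m=j_*+1$, and we then set $c_m=2d$. Along the run, $u_m=a_{j_*}-2d$ passes between a value below $-r$ and a value above $r$.

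If the run had only one useful step, that step would contain points of both kinds. At both points $a_m>r$. Since $a_m$ is affine, we would have $a_m>r$ at a zero of $u_m$, contrary to (3.3). Hence there are at least $K$ useful steps in total. $\square$

## 5. Analysis of the Central Path

We now fix an arbitrary instance. For $z\in\mathscr F^0$, write

$$v=\sqrt{xs},\qquad x_i=v_i\exp(\theta_i),\qquad s_i=v_i\exp(-\theta_i).$$

For two such points, define

$$D_i(z,z')=\left(\sqrt{x_is_i'}-\sqrt{x_i's_i}\right)^2=4v_iv_i'\sinh^2\frac{\theta_i-\theta_i'}2.$$

Direct expansion shows that the $i$th product at $(1-\lambda)z+\lambda z'$ equals

$$\big((1-\lambda)v_i+\lambda v_i'\big)^2+\lambda(1-\lambda)D_i(z,z'). \tag{5.1}$$

The following form of the $P_*(\kappa)$ property will be used repeatedly.

**Lemma 5.1.** *Let $z,z'\in\mathscr F$, and suppose that $(x_i-x_i')(s_i-s_i')=P_i-N_i$ with $P_i,N_i\ge0$. Then $\sum_iN_i\le g^2\sum_iP_i$. In particular, for $z,z'\in\mathscr F^0$,*

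$$\sum_iD_i(z,z')\le g^2\|v-v'\|^2. \tag{5.2}$$

*Proof.* By (2.1), $0\le\sum_i(P_i-N_i)+4\kappa\sum_iP_i$. For (5.2), use the identity $(x_i-x_i')(s_i-s_i')=(v_i-v_i')^2-D_i(z,z')$. $\square$

The next lemma is the key to the upper bound. It joins two points whose distance is small compared with all but $k$ of the $v_i$.

**Lemma 5.2.** *Let $z,z'\in\mathscr F^0$, put $\eta=g\|v-v'\|$, and let $J$ be a set of $k$ indices. Suppose that*

$$|v_i'-v_i|\le\frac{v_i}{20}\quad\text{for all }i,\qquad\qquad\eta\le\frac{v_i}{20}\quad\text{for }i\notin J.$$

*Then $z$ and $z'$ are joined by a polygonal path in $\mathscr F^0$ with products between $v^2/2$ and $2v^2$, and with at most*

$$1+k\,2^{k+1}\log\left(1+\frac{4\eta}{\min v}\right)$$

*steps.*

*Proof.* We construct a curve of low degree through the two points and inscribe a polygon in it. Throughout, $v,\theta$ and $v',\theta'$ refer to the fixed points $z$ and $z'$.

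*Step 1: the auxiliary system.* For $i\notin J$, put

$$\phi_i=\frac{\theta_i-\theta_i'}2,\qquad \xi_i=\exp\left(-\frac{\theta_i+\theta_i'}2\right),$$

and define the linear functions

$$A_i=\tfrac12(\xi_ix_i+s_i/\xi_i),\qquad U_i=\tfrac12(\xi_ix_i-s_i/\xi_i).$$

At the two given points,

$$A_i(z)=v_i\cosh\phi_i,\qquad A_i(z')=v_i'\cosh\phi_i,\qquad U_i(z)=v_i\sinh\phi_i.$$

By (5.2), $4v_iv_i'\sinh^2\phi_i\le\eta^2$. Hence $|\sinh\phi_i|\le1/20$ and $\cosh\phi_i\le1.01$.

Let $v(\lambda)=(1-\lambda)v+\lambda v'$. For $\lambda\in[0,1]$, consider the system

$$s=Mx+q,\qquad x_is_i=v_i(\lambda)^2\quad(i\in J),\qquad A_i=v_i(\lambda)\cosh\phi_i\quad(i\notin J). \tag{5.3}$$

It is solved by $z$ for $\lambda=0$ and by $z'$ for $\lambda=1$.

*Step 2: bounds on its solutions.* Let $\zeta$ and $\tilde\zeta$ be nonnegative solutions for the parameters $\lambda$ and $\tilde\lambda$, and let $\Delta$ denote differences between them. Then

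$$\Delta x_i\Delta s_i=\begin{cases}(v_i(\lambda)-v_i(\tilde\lambda))^2-D_i(\zeta,\tilde\zeta),&i\in J,\\ (\Delta A_i)^2-(\Delta U_i)^2,&i\notin J.\end{cases}$$

Lemma 5.1 gives

$$\sum_{i\in J}D_i(\zeta,\tilde\zeta)+\sum_{i\notin J}(\Delta U_i)^2\le4\eta^2(\lambda-\tilde\lambda)^2. \tag{5.4}$$

Taking $\lambda=\tilde\lambda$ shows that (5.3) has at most one nonnegative solution for each $\lambda$.

Now take $\tilde\zeta=z$. For $i\notin J$, we obtain $|U_i(\zeta)|\le v_i/20+2\eta\le0.15v_i$, while $0.95v_i\le A_i(\zeta)\le1.07v_i$. So $\zeta$ satisfies

$$0.8v_i\le\xi_ix_i\le1.3v_i,\qquad 0.8v_i\le s_i/\xi_i\le1.3v_i\qquad(i\notin J). \tag{5.5}$$

For $i\in J$, (5.4) gives $|\sinh((\theta_i(\zeta)-\theta_i)/2)|\le2\eta/v_i$. Since $\operatorname{arsinh}y\le\log(1+2y)$ for $y\ge0$,

$$|\theta_i(\zeta)-\theta_i|\le R:=2\log\left(1+\frac{4\eta}{\min v}\right)\qquad(i\in J). \tag{5.6}$$

Thus all nonnegative solutions lie in one compact subset of the positive orthant.

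*Step 3: existence of the curve.* At a positive solution, the Jacobian of (5.3) with respect to $(x,s)$ has the form

$$\begin{bmatrix}-M&I\\E_1&E_2\end{bmatrix},$$

where $E_1$ and $E_2$ are positive diagonal matrices. A null vector $(y,My)$ satisfies $y_i(My)_i<0$ whenever $y_i\ne0$. By (2.1), $y=0$, so the Jacobian is nonsingular.

The set of $\lambda\in[0,1]$ admitting a nonnegative solution contains $0$. It is relatively open by the implicit function theorem, and closed by Step 2. Hence the solution $\zeta(\lambda)$ exists and is analytic on $[0,1]$. By uniqueness, $\zeta(1)=z'$.

*Step 4: variation of the curve.* Fix $j\in J$, and suppose that $\theta_j(\zeta(\lambda))$ is not constant. We claim that it takes each value $\vartheta$ at most $2^{k-1}$ times.

In (5.3), replace the $j$th quadratic equation by the two linear equations

$$x_j=\exp(\vartheta)\,v_j(\lambda),\qquad s_j=\exp(-\vartheta)\,v_j(\lambda).$$

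We obtain $2n+1$ equations in the $2n+1$ unknowns $(x,s,\lambda)$. Of these, $k-1$ are quadratic and the others are linear. Every $\lambda$ with $\theta_j(\zeta(\lambda))=\vartheta$ gives a solution.

This solution is isolated in $\mathbb C^{2n+1}$. Indeed, the new equations imply (5.3). By the holomorphic implicit function theorem, all nearby complex solutions of (5.3) lie on the analytic continuation of $\zeta$. On that continuation, $x_j-\exp(\vartheta)v_j(\lambda)$ is an analytic function of $\lambda$ that does not vanish identically.

By Bézout's inequality, the number of isolated complex solutions of a square polynomial system is at most the product of the degrees [7, Section 12.3]. This proves the claim.

The total variation of a piecewise monotone function is the integral, over all levels, of the number of times the level is attained. By (5.6), the variation of $\theta_j(\zeta(\lambda))$ is therefore at most $2^{k-1}\cdot2R$. The sum of the variations over $j\in J$ is at most $k2^kR$.

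*Step 5: the polygon.* Divide $[0,1]$ into at most $1+k2^kR$ intervals, on each of which every $\theta_j(\zeta(\lambda))$, $j\in J$, varies by at most $1$. Join the corresponding points of the curve by segments.

The conditions (5.5) are convex. They therefore hold on these segments and give products in $[0.64v_i^2,\,1.69v_i^2]$ for $i\notin J$. For $i\in J$, formula (5.1) gives products between $0.95^2v_i^2$ and $1.05^2\cosh^2(1/2)\,v_i^2<2v_i^2$. $\square$

We now apply this lemma along the central path.

**Lemma 5.3.** *In every instance, $z^0$ and $z^*$ are joined by a polygonal path in $\mathcal N$ with at most $322\,\Phi\,\ell\,\Lambda^2$ steps.*

*Proof.* Let $k$ attain the minimum in (2.2), put $Q=Q_k$, and let $J$ consist of $k$ indices with the smallest $\bar w_i$. Define

$$\sigma(t)=\max\{\min\{t,1-t\},\ 1/\rho\}.$$

Then $w(t)\ge\sigma(t)\bar w$.

Let $t,t'\in[0,1]$ satisfy $|t-t'|\le\sigma(t)/(40Q)$, and put $v=\sqrt{w(t)}$ and $v'=\sqrt{w(t')}$. We have

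$$|v_i'-v_i|\le\frac{|t-t'|\,|w_i^0-w_i|}{v_i},\qquad |w_i^0-w_i|\le\min\{\bar w_i,\ 2|h_i|\sqrt{\bar w_i}\}.$$

It follows that

$$|v_i'-v_i|\le\frac{v_i}{40},\qquad \eta=g\|v-v'\|\le\frac{L\sqrt{\sigma(t)}}{20Q},\qquad \frac{\eta}{v_i}\le\frac{L}{20Q\sqrt{\bar w_i}}.$$

The last quantity is at most $1/20$ for $i\notin J$. By (2.3), it is at most $g\sqrt{n\rho}/20$ for all $i$. Lemma 5.2 thus joins $z(t)$ to $z(t')$ in $\mathcal N$ with at most

$$1+k2^{k+1}\Lambda\le2(k+1)2^k\Lambda$$

steps.

Starting from $t=1$, repeatedly replace $t$ by $\max\{0,\,t-\sigma(t)/(40Q)\}$ until $t=0$. Since $\sigma$ is $1$-Lipschitz, every interval except possibly the last contributes at least $1/(80Q)$ to

$$\int_0^1\frac{dt}{\sigma(t)}\le2(1+\log\rho)\le2\Lambda.$$

There are therefore at most $161Q\Lambda$ intervals. The result follows from $2^kQ=\Phi$ and $k+1\le\ell$. $\square$

For monotone problems, the logarithms disappear if the path may approach the boundary.

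**Lemma 5.4.** *If $\kappa=0$, then in every instance $z^0$ and $z^*$ are joined by a polygonal path in $\mathcal B_2\cap\mathscr F^0$ with at most $3\Phi$ steps.*

*Proof.* Number the indices so that $\bar w_i=\omega_i$. Let $B$ bound all coordinates of the points of $\mathcal B_1$. Choose $\epsilon>0$ smaller than every component of $\sqrt{w^0}$ and $\sqrt w$, and such that $B\epsilon\le\omega_1$.

Consider a segment $v(\lambda)$, $\lambda\in[0,1]$, with $0<v(\lambda)\le\sqrt{\bar w}$. Suppose that its first $j<n$ components equal $\epsilon$ and that its length is at most $2\sqrt{\omega_{j+1}}$. Let $\zeta(\lambda)\in\mathscr F^0$ have products $v(\lambda)^2$. We claim that $2^j$ steps in $\mathcal B_2$ suffice to join $\zeta(0)$ to $\zeta(1)$.

For each $i\le j$, either $x_i\le\epsilon$ or $s_i\le\epsilon$ at $\zeta(\lambda)$. The possible choices define $2^j$ closed sets covering $[0,1]$. If two parameters belong to the same set, the segment between the corresponding points lies in $\mathcal B_2$. Indeed, its $i$th product is at most $B\epsilon$ for $i\le j$, and at most $\omega_i+\omega_{j+1}$ for $i>j$, by (5.1) and (5.2).

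Because the cover is finite and closed, each $\lambda<1$ lies in a set that also contains a larger parameter. Move to the largest element of that set, and repeat. No set is used twice, which proves the claim.

Let $k$ attain the minimum in (2.2). We move $v$ from $\sqrt{w^0}$ to $\sqrt w$ in three stages.

1. Lower components $1,\dots,k$ to $\epsilon$, one at a time. This takes at most $\sum_{j<k}2^j<2^k$ steps.
2. Move the other components linearly to their targets. This takes at most $2^k\lceil H/(2\sqrt{\omega_{k+1}})\rceil\le2^kQ_k$ steps.
3. Raise components $k,\dots,1$ to their targets, one at a time. This takes fewer than $2^k$ steps.

The total is at most $3\Phi$. $\square$

## 6. Bounds on the Number of Steps

We can now state the main result.

**Theorem 6.1.** *For every $\kappa\ge0$ and all distinct $w^0,w\in\mathbb R^n_{++}$,*

$$\frac{\Phi}{12\,\ell^{3/2}}\ \le\ S(\mathcal B_2)\ \le\ S(\mathcal N)\ \le\ 322\,\Phi\,\ell\,\Lambda^2.$$

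*Moreover, for every $\gamma\ge1$, there is an instance in which at least $\Phi/(8\sqrt\gamma\,\ell^{3/2})$ steps in $\mathcal B_\gamma$ are needed to reach $\|xs-w\|\le\varepsilon_0$.*

*Proof.* Combine Lemma 4.2(i), the inclusion $\mathcal N\subset\mathcal B_2$, and Lemma 5.3. $\square$

The lower bound does not depend on how directions, step lengths or intermediate targets are chosen. In particular, a different algebraic equivalent transformation in [3] cannot avoid it while the steps stay in $\mathcal B_\gamma$.

The theorem identifies the weights for which polynomially many steps always suffice.

**Corollary 6.1.** *Consider a sequence of data, indexed by $n$, for which $\Lambda$ is polynomially bounded. Then $S(\mathcal N)$ is polynomially bounded if and only if there is a polynomial $P\ge1$ such that at most $\log_2P(n)$ components of $\bar w$ are smaller than $L^2/P(n)$.*

*Proof.* By Theorem 6.1, $S(\mathcal N)$ is polynomially bounded exactly when $\Phi$ is. If $\Phi\le P$, a minimizing $k$ in (2.2) satisfies $k\le\log_2P$ and $\omega_{k+1}\ge L^2/P^2$. The condition then holds with $P^2$. Conversely, let $k\le\log_2P$ be the number of components below $L^2/P$. Then $\Phi\le2^kQ_k\le P^{3/2}$. $\square$

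For monotone problems and the region $\mathcal B_2$, the gap does not involve $\Lambda$.

**Theorem 6.2.** *Let $\kappa=0$, let $w^0,w\in\mathbb R^n_{++}$ be distinct, and let $\nu$ be the smaller of $\ell$ and the number of distinct components of $\bar w$. Then*

$$\frac{\Phi}{15\nu}\le S(\mathcal B_2)\le3\Phi.$$

*Proof.* Apply Lemma 4.2(ii) with $\gamma=2$, and Lemma 5.4. $\square$

Finally, when enough weights are small and fixed, the worst case can be found exactly.

**Theorem 6.3.** *Let $\kappa\ge0$ and $b>0$, let $w^0,w\in\mathbb R^n_{++}$ be distinct, and put*

$$K=\left\lceil\frac{\sqrt{1+4\kappa}\ \|\sqrt{w^0}-\sqrt w\|}{2\sqrt b}\right\rceil.$$

*Then $S(\mathcal A_b)\le K$. Equality holds if at least $\lceil\log_2K\rceil$ indices satisfy*

$$w_i^0=w_i\qquad\text{and}\qquad 2(K-1)\sqrt{b+w_i}<L.$$

*The last inequality holds whenever $w_i$ is sufficiently small.*

*Proof.* Divide the segment from $\sqrt{w^0}$ to $\sqrt w$ into $K$ equal parts, and join the corresponding points of $\mathscr F^0$. For consecutive points, (5.2) gives $D_i\le L^2/K^2\le4b$. By (5.1), the resulting path lies in $\mathcal A_b$.

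Equality is trivial for $K=1$. For $K\ge2$, apply Lemma 4.3 to $\lceil\log_2K\rceil$ of the given indices, with $\beta$ equal to the largest of their values $b+w_i$. The last assertion follows from $2(K-1)\sqrt b<L$. $\square$

## 7. Examples

**7.1. Four families of weights.** Let $\kappa=0$, $w=w^0/2$, $n\ge2$ and $R\ge2$. Then $H^2$ is a constant multiple of $e^Tw^0$. Table 1 compares the factor in the bound of [3], the square-root estimate based on the smallest weight, and $\Phi$. All entries follow directly from the definitions.

**Table 1.** Values up to absolute constant factors.

| Components of $w^0$ | $\sqrt n\,(1+4\kappa')$ | $H/\sqrt{\omega_1}$ | $\Phi$ |
|---|---|---|---|
| all equal | $\sqrt n$ | $\sqrt n$ | $\sqrt n$ |
| $k$ equal to $1$, the rest $R$, with $1\le k\le n/2$ | $\sqrt n\,R$ | $\sqrt{nR}$ | $\sqrt n\,\min\{2^k,\sqrt R\}$ |
| one equal to $R$, the rest $1$ | $\sqrt n\,R$ | $\sqrt{n+R}$ | $\min\{2^n,\sqrt{n+R}\}$ |
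| $1,R,\dots,R^{n-1}$ | $\sqrt n\,R^{n-1}$ | $R^{(n-1)/2}$ | $\min\{2,\sqrt R\}^{\,n-1}$ |

In the first three rows $\nu\le2$, so the last column gives $S(\mathcal B_2)$ up to an absolute constant.

The second row shows why $\kappa'$ cannot describe the difficulty of the weights. For $R=2^n$, the cases $k=1$ and $k=\lfloor n/2\rfloor$ have the same $n$ and $\kappa'$. Yet $S(\mathcal B_2)$ is of order $\sqrt n$ in the first case and of order $\sqrt n\,2^{n/2}$ in the second. In the last row, the exponential growth rate stops increasing at $R=4$.

**7.2. A logarithm is necessary in $\mathcal N$.** Take $\kappa=0$, $w^0=(1,4R)$ and $w=(1,R)$, so that $\Phi\le4$. Use (3.1) with $m=1$, $c_0=0$ and $c_1=4\sqrt R$.

From $z^0$ to $z^*$, the function $u_1$ moves from $0$ to $-2\sqrt R$. Hence $\theta_1$ changes by $\operatorname{arsinh}\sqrt R\ge\frac12\log R$. For a step in $\mathcal N$, formula (5.1) at the midpoint gives $\frac12\sinh^2(\Delta\theta_1/2)\le2$, and so $|\Delta\theta_1|<3$. Therefore $S(\mathcal N)\ge\frac16\log R$. In particular, $S(\mathcal N)$ is not bounded by any function of $\Phi$ alone.

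## 8. Conclusions

We have studied how the weights of a $P_*(\kappa)$-WLCP affect the worst-case number of straight feasible steps. The results are:

(i) For all positive weights, this number in the wide neighborhood of the central path equals $\Phi$ up to polylogarithmic factors.

(ii) For monotone problems in $\mathcal B_2$, it equals $\Phi$ up to a factor $O(\nu)$, where $\nu\le\log_2(2\Phi)$.

(iii) In $\mathcal A_b$, it equals $\lceil L/(2\sqrt b)\rceil$ when logarithmically many weights are fixed and sufficiently small.

The following questions remain open:

(i) Can a method that stays in $\mathcal N$ attain the bound of Theorem 6.1 with one Newton system per step?

(ii) What is the corresponding formula for narrow neighborhoods, such as that of [3]? Our lower bound applies there, but our upper bound does not.

(iii) What is $S(\mathcal B_2)$ up to a constant factor when $\bar w$ has many distinct components?
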